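\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Ahat}{\hat{A}}
\newcommand{\Dmax}{D_{\rm max}}
\newcommand{\eps}{\epsilon}
\newcommand{\IND}{{\mathbb I}}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\title{Lossy Compression of Memoryless Sources\\
with Near-Minimal Decoder Memory\\
and Quasi-Polynomial Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The memory needed to decompress near the rate-distortion limit is
studied jointly with the time needed to compress. Consider a known
finite-alphabet memoryless source and a distortion level
$0<D<\Dmax$. A decoder that reads its input once and writes its
output in order needs $\Omega(\eps^{-1/2})$ bits of memory to come
within $\eps$ of the point $(R(D),D)$. Our main result is a
variable-length scheme, termed SKH, that attains this exponent
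without an exponential search. For each $\delta\in(0,1)$ and all
small $\eps$, its decoder uses at most $\eps^{-1/2-\delta}$ bits,
database included. Encoding and decoding take time
$\Lambda=(\log(1/\eps))^{O(1/\delta)}$ per symbol, after the encoder
has spent quasi-polynomial time and space $2^\Lambda$ on a look-up
table. By comparison, Viterbi encoding of any trellis code with the
same accuracy takes time $2^{\Omega(\eps^{-1/2})}$ per symbol. The
scheme is a recursion of hash maps whose outputs are skewed in time.
Rate and distortion are measured in expectation, and the database is
shown to exist by a probabilistic argument.
\end{abstract}

\noindent
{\small {\bf Keywords --- } Lossy data compression, rate-distortion
theory, decoder memory, trellis codes, universal hashing, polarization}

\section{Introduction}

A lossy compressor may be judged by its distance $\eps$ from the
rate-distortion curve, by its running time, and by its memory. The
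third criterion was brought into the compression-complexity trade-off
by Gioran and Kontoyiannis \cite{GK}. Their HYB algorithm combines the
short sub-blocks of Gupta, Verd\'u and Weissman \cite{GVW} with the
fixed database of \cite{K}, and it saves a factor of about the
sub-block length in storage. The sub-blocks in their analysis have
length of order $\eps^{-2}\log(1/\eps)$. Both the database and the
encoding time per symbol remain exponential in that length. This
raises two questions. How little memory can a near-optimal
decompressor have? And does using so little force an exponential
search on the compressor?

Two earlier lines of work bear on these questions. Trellis codes
\cite{VO}\cite{MGL} have finite-state decoders, and recent practical
designs need very small tables \cite{Bal}. Their standard encoder,
the Viterbi algorithm, visits every decoder state, so its running
time is exponential in the decoder's working memory. Polar codes
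\cite{Ar} achieve the rate-distortion bound with fast encoders
\cite{KU}, at blocklengths polynomial in $1/\eps$ \cite{GB}. With
large kernels the blocklength exponent in channel coding approaches
two \cite{FHMV}\cite{GRY}. These results control the blocklength, and
the usual decoder holds an entire block.

Here we determine the optimal exponent of decoder memory for known
finite-alphabet memoryless sources and one-pass decoders, and we show
that it is compatible with quasi-polynomial encoding. Theorem~1 is a
short converse: $\Omega(\eps^{-1/2})$ bits of working memory are
necessary, however large the database and however slow the encoder.
Theorem~2 is the main result. It gives a code whose decoder needs
only $\eps^{-1/2-\delta}$ bits for its database and working memory
together. Both ends run in time polylogarithmic in $1/\eps$ per
symbol, after a quasi-polynomial set-up at the encoder.

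The construction starts from a familiar property of hashing. Suppose
a random word is hashed, and the bits of the result are revealed one
by one. They are nearly uniform until their number reaches the
information content of the word, and nearly determined afterwards.
Uniform bits can be copied from a database, and determined bits can be
transmitted without waste. A window of bits around the transition is
left over. Large-kernel polar codes treat such windows recursively,
finishing one word before starting the next.

In SKH (for {\em skewed hashing}) many windows are in progress at
once. The window of each word starts $\sigma$ steps after that of the
previous word, so its early bits are assigned before the word's
distribution is even known. This works provided the information
contents of {\em consecutive} words, suitably centered, differ by much
less than $\sigma$. Their accumulated fluctuation may be far larger.
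The resulting process has about one transition every $\sigma$ steps.
A sum of $B$ independent copies therefore fluctuates by about
$\sqrt{B/\sigma}$ per step, and the construction can be repeated with
$B\approx\sigma^3$. After $k$ levels there are about $\sigma^{3k}$
source letters and $\sigma^k$ steps. Occasional corrections, sent to
the decoder, keep the total size of the windows near $\sigma^k$. The
memory is then about $\sigma^k$, and the redundancy about
$\sigma^{-2k}$.

Several ingredients are borrowed. Randomized successive encoding with
frozen bits is from \cite{KU}, and large random kernels are used in
\cite{FHMV}\cite{GRY}. Staggered copies of a polar code appear, for a
different purpose, in \cite{HU}. We also use the leftover hash lemma
\cite{ILL} and Gallager's representation of a letter by uniform bits
\cite{Gal}. The converse uses tilted information, as in \cite{KV}. Its
scale is suggested by the Brunet-Derrida correction \cite{BD}, in
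which a population of size $2^s$ loses speed of order $1/s^2$.

Section~2 gives the setting and the converse. The SKH algorithm and
its performance are described in Section~3. Section~4 lists what
remains open, and all proofs are in the appendix.

\section{The memory of a lossy decoder}

\subsection{The setting}

Let $\{X_i\}$ be i.i.d.\ with a known distribution $P$ of full support
on a finite alphabet $A$. Let $\Ahat$ be a finite reproduction
alphabet, and let $\rho:A\times\Ahat\to[0,\infty)$ satisfy
$\min_y\rho(x,y)=0$ for all $x$. Write $R(D)$ for the rate-distortion
function and $\Dmax=\min_yE\rho(X,y)$. We fix $D\in(0,\Dmax)$.
Logarithms are in base~2.

A {\em one-pass decoder} of blocklength $n$ is a deterministic machine
that reads a binary description once, from left to right, and writes
$Y_1,\ldots,Y_n$ in order. It has no end-of-input marker and cannot
read its output. Its {\em working memory} is its entire writable
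state. Its {\em database} is its read-only storage. The encoder may
use private randomness. A code is {\em $\eps$-optimal} if its expected
description length is at most $n(R(D)+\eps)$ and
$$E\Big\{\frac1n\sum_{i=1}^n\rho(X_i,Y_i)\Big\}\leq D+\eps.$$
Longer messages are coded block by block. Running times refer to a
random-access machine with logarithmic cost.

\subsection{A lower bound}

\noindent
{\bf Theorem 1. }{\sc [Memory Converse] }
There is a constant $c=c(P,\rho,D)>0$ such that, if an $\eps$-optimal
code has a one-pass decoder with $s$ bits of working memory, then
$$s+1\geq c\,\eps^{-1/2}.$$
This holds for every blocklength, database and encoder, even if the
decoder is told for free how many letters it has written.

\medskip

In particular, an $\eps$-optimal trellis code, with states counted
after every letter, has $2^{\Omega(\eps^{-1/2})}$ states.

\section{The SKH algorithm}

Fix $\delta\in(0,1)$ and let $\eps$ be small. The parameters are
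$$L=\lceil\log(1/\eps)\rceil,\quad \lambda=2L^2,\quad
K=13+\lceil3/\delta\rceil,\quad \sigma=\lambda^K,\quad
B=\sigma^3/\lambda^6.$$
Let $k$ be the least integer with
$\lambda^{(2K-7)k}\geq\sigma^3/\eps$. The blocklength is $n=B^k$.

\subsection{Units}

The encoder is a $B$-ary tree of {\em units}. A unit of level $j$ is a
deterministic procedure that holds $B^j$ source letters and runs for
$T_j$ steps. At step $\theta$ it {\em announces} a product distribution
$\mu_\theta$ on $\{0,1\}^{d_\theta}$, in which all bits but at most one
are uniform or constant. It then {\em receives} a value $v_\theta$ in
the support of $\mu_\theta$. Both $d_\theta$ and $\mu_\theta$ may depend
on the source letters and on earlier values. A unit may also write
bits to the description, or abort. If it does not abort, it ends with
a reproduction of its source letters.

For level 0, put $T_0=2L$. Approximate an optimal test channel by a
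channel $W$ whose entries are multiples of $2^{-2L}$, and let $Q$ be
its output distribution. Split $\{0,1\}^{2L}$ into nonempty intervals
$J_y$, $y\in\Ahat$, with $|J_y|\geq(2^{2L}-|\Ahat|)Q(y)$. Given $X=x$,
let $U$ have probability $W(y|x)/|J_y|$ at each point of $J_y$. The
unit announces the successive conditional distributions of the bits
of $U$. It reproduces $y$ if the received string lies in $J_y$.

\subsection{Combining units}

A unit of level $j+1$, where $0\leq j<k$, has $B$ children of level
$j$, which hold consecutive parts of its source block. Set
$$S=S_j=T_j+\sigma,\qquad
r=r_j=\min\{\sigma^{k-j},\lceil\sqrt S\,\rceil\},$$
$$\Delta=r^2,\qquad w=\sigma r,\qquad T'=S+2\Delta.$$
Each delay $s\in\{0,\ldots,\sigma-1\}$ is given to $B/\sigma$ children.

\medskip
\noindent{\bf Words. }
The unit chooses words $z_1,\ldots,z_{T'}$ in order. The word $z_\tau$
consists of the value that each child is to receive at its step
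$\tau-s$, followed by $2w$ dummy bits. A child contributes nothing if
$\tau-s\notin[1,T_j]$. Once the earlier words are chosen, the
children's announcements determine the length $\ell_\tau$ of $z_\tau$.
They also determine a product distribution $\pi_\tau$ for it, in which
the dummy bits are taken uniform.

The database supplies two binary strings for each $\tau$, a {\em seed}
and a {\em tape}, each as long as the longest possible word. Identify
$\{0,1\}^{\ell_\tau}$ with a finite field. Let $a_\tau$ be the element
given by the first $\ell_\tau$ bits of the seed, replaced by 1 if it is
zero. The {\em hash} of $z_\tau$ is $f_\tau=a_\tau z_\tau$.

\medskip
\noindent{\bf Windows. }
Let $t_\tau=\lfloor-\log\pi_\tau(z_\tau)\rfloor$. The database contains
integer forecasts $M_\tau$ of these numbers, with $M_\tau=2w$ for
$\tau\geq S$. Put $\hat t_\tau=t_\tau-M_\tau$, extended by zero to all
integers. It vanishes outside $[1,S-1]$. Let $c_\tau$ be the piecewise
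linear sequence with knots $c_{(i+1)\Delta}=\hat t_{i\Delta}$,
$i\in{\mathbb Z}$, and define
$$m_\tau=M_\tau+\lfloor c_\tau\rfloor,\qquad
e_\tau=\hat t_\tau-\lfloor c_\tau\rfloor,\qquad
\phi_\tau=\sigma\tau+\sigma/2+e_{\tau-1}.$$
Thus $e_\tau=t_\tau-m_\tau$ on $[1,T']$, and $e_\tau=0$ elsewhere. Both
$m_\tau$ and $\phi_\tau$ are determined before word $\tau$ is chosen.

The positions $p\leq\ell_\tau$ of $f_\tau$ fall into three groups.
Those with $p\leq m_\tau-w$ are copied from the tape. Those with
$p>m_\tau+w$, the {\em suffix}, are written to the description. The
rest form the {\em window}. Window position $p$ is announced, and its
value received, at step
\begin{equation}
\theta=\sigma\tau+p-m_\tau.
\label{eq:time}
\end{equation}
The steps run from $\sigma-w+1$ to $\sigma T'+w$. They are renumbered
$1,\ldots,T_{j+1}$ when the unit serves as a child.

\medskip
\noindent{\bf Schedule. }
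Word $\tau$ is {\em opened} after step $\phi_{\tau-1}$ and {\em closed}
after step $\phi_\tau$. Under (\ref{eq:time}) these steps correspond to
the positions
$$\alpha_\tau=m_\tau+\phi_{\tau-1}-\sigma\tau,\qquad
\beta_\tau=m_\tau+\phi_\tau-\sigma\tau.$$
At step $\theta$ the unit announces one bit for each $\tau\in[1,T']$
with $\sigma\tau-w<\theta\leq\sigma\tau+w$, in increasing order of
$\tau$, as follows.
\begin{itemize}
\item[$(a)$] If word $\tau$ has not been opened, the bit is announced
as uniform. Its value is stored, and is not used until the word is
opened.
\item[$(b)$] If word $\tau$ is open, the unit announces the conditional
distribution of bit $p$ of $a_\tau z$, where $z\sim\pi_\tau$, given the
preceding bits. It is rounded to the nearest multiple of
$2^{-\lambda^2}$.
\item[$(c)$] If word $\tau$ is closed, the bit is announced as the
constant given by $f_\tau$.
\end{itemize}
In $(b)$ and $(c)$, positions $p>\ell_\tau$ are omitted.

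On closing word $\tau$, the unit takes for $z_\tau$ a most likely word
under $\pi_\tau$ whose hash agrees with the bits fixed so far. It
passes the values to the children and writes the suffix. If $\Delta$
divides $\tau$ and $\tau<S$, it also writes $\hat t_\tau$ in $\lambda$
bits. We call this number a {\em correction}.

The unit aborts on opening word $\tau$ unless
\begin{equation}
\sigma\tau-w\leq\phi_{\tau-1}<\phi_\tau\leq
\min\{\phi_{\tau-1}+2\sigma,\ \sigma\tau+w\},
\qquad m_\tau\geq w,\qquad\alpha_\tau\leq\ell_\tau.
\label{eq:valid}
\end{equation}
It also aborts if the first $\alpha_\tau$ bits have probability zero,
if a correction does not fit in $\lambda$ bits, or if a child aborts.

\subsection{The code and its performance}

The forecasts are common to all units of a level. Such a unit is then
specified by its {\em type}, which consists of its seeds, its tapes,
and the types of its children. We will need at most four types at each
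level, and this is what keeps the database small.

The encoder draws the type of the root from a fixed distribution. It
runs the root, drawing each $v_\theta$ from $\mu_\theta$. The
description begins with a flag indicating an abort, in which case the
decoder outputs a fixed string. Otherwise the flag is followed by the
type of the root, all the corrections, the values received by the
root, and the suffixes of all units in depth-first order.

The decoder visits the tree in the same order. On entering a unit it
knows the values that the unit received. From these, the tapes and
the suffixes it assembles each $f_\tau$, and it computes
$z_\tau=a_\tau^{-1}f_\tau$. This gives the values received by the
children. At each leaf it writes one letter. The decoder never needs
the announced distributions or the times $\phi_\tau$.

\medskip
\noindent
{\bf Theorem 2. }{\sc [SKH Compression, Memory and Complexity] }
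There is an absolute constant $C$ with the following property. Fix a
finite-alphabet memoryless source, a distortion measure and
$D\in(0,\Dmax)$ as in Section~2, and fix $\delta\in(0,1)$. For all
sufficiently small $\eps$, there is a choice of database for which,
with $\Lambda=(\log(1/\eps))^{C/\delta}$:
\begin{itemize}
\item[(a)] SKH is $\eps$-optimal, and its blocklength is at most
$\eps^{-3/2-\delta}$.
\item[(b)] Its decoder is one-pass and takes time at most $\Lambda$ per
symbol. The decoder's database and working memory together occupy at
most $\eps^{-1/2-\delta}$ bits.
\item[(c)] Its encoder takes time at most $\Lambda$ per symbol, using a
source-independent look-up table that is built once, in time and space
at most $2^\Lambda$.
\end{itemize}

\noindent
{\bf Remarks. }

1. By Theorems~1 and~2, the least total memory of an $\eps$-optimal
one-pass decoder is $\eps^{-1/2+o(1)}$. The exponent is the same
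whether or not the database is counted.

2. Given the database, a message of $N\geq n$ letters is encoded in
time $O(N\Lambda)+2^\Lambda$. This is $O(N\log N)$ as soon as
$N\geq2^\Lambda$. If the table entries are instead computed when
needed, the encoder has memory polynomial in $1/\eps$ and
quasi-polynomial time per symbol.

3. The skew and the corrections play different roles. The skew keeps
the number of steps small. Without corrections, the windows would
still have to cover a fluctuation of order $\sqrt{T_j}$ in each of
about $T_j$ words, and the same analysis would give memory about
$\eps^{-3/4}$. Sending a correction every $\sigma^{2(k-j)}$ words
lowers the exponent to $1/2$, at a total cost no greater than the
allowance for the root's windows.

\section{Conclusions and Extensions}

For known finite-alphabet memoryless sources, the optimal exponent of
one-pass decoder memory is $1/2$. It can be approached with a decoder
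whose database fits in the same space, and with an encoder whose cost
is quasi-polynomial in that space. An exponential search is therefore
not the price of a near-minimal decoder.

The result is asymptotic. The parameters are far too large for
implementation, and no experiments are reported. The database is
obtained by an averaging argument, and no efficient method of finding
it is claimed. The encoder's memory has not been minimized. The main
question left open is whether the same decoder memory is possible with
an encoder that is polynomial in $1/\eps$, set-up included. In SKH the
only super-polynomial operation is an enumeration over $B$ bits.

\section*{Appendix}

\subsection*{Proof of Theorem 1.}

By the dual form of the rate-distortion function
\cite[Section~2.5]{Ber}, there are $\nu\geq0$ and $g:A\to{\mathbb R}$
with $Eg(X)=R(D)+\nu D$ such that $\jmath(x,y)=g(x)-\nu\rho(x,y)$
satisfies
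$$Z(y):=\sum_xP(x)2^{\jmath(x,y)}\leq1\qquad\mbox{for all }y.$$
Let $V(x|y)=P(x)2^{\jmath(x,y)}/Z(y)$. Let $m$ be an integer to be
chosen, and put $\kappa=(1+\nu)\eps m$. By repeating the code we may
assume that $m$ divides $n$.

Let $\omega_i$ be the decoder's state just after it writes $Y_i$, and
let $\Omega=(\omega_i,Y_i)_{i\leq n}$. Feeding the decoder fair bits
defines sub-probability kernels $q_i(\omega_i,Y_i|\omega_{i-1})$. Put
$l_i=-\log q_i(\omega_i,Y_i|\omega_{i-1})$. The decoder reads at least
$l_i$ bits during this transition, so
\begin{equation}
\sum_iE\{l_i-\jmath(X_i,Y_i)\}\leq(1+\nu)\eps n.
\label{eq:lagr}
\end{equation}

Define a second distribution $\Pr^\circ$, under which $\Omega$ keeps
its law and the $X_i$ are conditionally independent given $\Omega$,
with laws $V(\cdot|Y_i)$. The relative entropy of the true distribution
with respect to $\Pr^\circ$ is
$$I(X_1^n;\Omega)-\sum_iE\jmath(X_i,Y_i)+\sum_iE\log Z(Y_i).$$
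Since $H(\Omega)\leq\sum_iEl_i$, this is at most $(1+\nu)\eps n$. Choose
$I$ uniformly among the $n/m$ consecutive intervals of length $m$.
Relative entropy with respect to a product is superadditive. By
Pinsker's inequality, the two laws of $(I,\Omega,X_I)$ are therefore
within $\sqrt\kappa$ in total variation.

Let $G=\sum_{i\in I}(\jmath(X_i,Y_i)-l_i)$. Bound $2^G$ by the sum of
the same expression over all $2^s$ initial states and all paths on
$I$. Since $Z\leq1$, this gives $E2^G\leq2^s$, and so $EG^+\leq s+1$ by
Jensen's inequality. Also $EG\geq-\kappa$, by (\ref{eq:lagr}). Hence
$E|G|\leq2s+3$ if $\kappa\leq1$. With $\gamma=(1-D/\Dmax)/2$ and
$h=8(2s+3)/\gamma$, we get $\Pr\{|G|>h\}\leq\gamma/8$.

Call $y$ {\em flat} if $\jmath(\cdot,y)$ is constant. For such $y$ we
have $V(\cdot|y)=P$, so its expected distortion under $\Pr^\circ$ is at
least $\Dmax$. The expected distortion per letter on $I$ under
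$\Pr^\circ$ is at most $D+\kappa+\sqrt\kappa\max\rho$. Suppose that
$\kappa\leq\kappa_0$, for a small constant $\kappa_0(P,\rho,D)$. Then
the expected fraction of non-flat letters in $I$ is at least $\gamma$.
With probability at least $\gamma/2$, there are at least $\gamma m/2$
of them.

On that event, given $(I,\Omega)$, the variable $G$ is under
$\Pr^\circ$ a constant plus a sum of independent bounded terms, with
total variance at least a constant times $m$. By the Berry-Esseen
theorem, $|G|\leq h$ has conditional probability at most
$C_1(h+1)/\sqrt m$. Take $m=\lceil4C_1^2(h+1)^2\rceil$. Then
$\Pr^\circ\{|G|>h\}\geq\gamma/4$, which is impossible if
$\sqrt{\kappa_0}<\gamma/8$. Hence $\kappa>\kappa_0$. Since
$m=O((s+1)^2)$, the theorem follows.
\qed

\subsection*{Proof of Theorem 2.}

Throughout, $\eps$ is sufficiently small in terms of $\delta$, $P$,
$\rho$ and $D$.

\medskip
\noindent{\bf Sizes. }
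We have $r\geq2$, $\Delta\leq2S$ and $T'\leq5S$. Also
$T_{j+1}\leq\sigma T'+2w\leq6\sigma S_j$. By induction,
$S_j\leq(7\sigma)^{j+1}$. Put $\Gamma=7^k\sigma^{k+2}$. A unit of level
$j+1$ announces at most $2r_j$ bits per step. Its words have length at
most $\ell_{\max}=2w+2Br_{j-1}$, where $r_{-1}=1$. Therefore
\begin{equation}
\sum_\theta d_\theta\leq2wT'\leq10\Gamma,\qquad
T'\ell_{\max}\leq20B\Gamma,\qquad
\ell_{\max}=O(B\sqrt{S_j}).
\label{eq:sizes}
\end{equation}
This unit writes corrections only if $\Delta<S$, and in that case
$r=\sigma^{k-j}$. The corrections in the whole tree thus take at most
\begin{equation}
\sum_{j<k}B^{k-j-1}\frac{\lambda S_j}{\sigma^{2(k-j)}}
\leq k\lambda7^k\sigma^{k+1}\leq\Gamma\quad\mbox{bits}.
\label{eq:corr}
\end{equation}
Let $\delta'=9/(4K-14)$, which is less than $\delta$. The choice of $k$
gives $k=o(L)$ and
\begin{equation}
\frac\Gamma n\leq\sigma^2\lambda^{-(2K-7)k}\leq\frac\eps\sigma,\qquad
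\Gamma\leq\lambda^{O(K)}\eps^{-1/2-\delta'},\qquad
n\leq\lambda^{O(K)}\eps^{-3/2-\delta'}.
\label{eq:par}
\end{equation}
In particular, all word lengths and all numbers of steps and units are
$2^{O(L)}$.

\medskip

The first lemma describes the hash of a single word. Part~(a) is a
form of the leftover hash lemma \cite{ILL}.

\medskip
\noindent{\bf Lemma 1. }
Let $z\sim\pi$ on $\{0,1\}^\ell$, and let $a$ be an independent uniform
nonzero field element. Put $f=az$ and $t=-\log\pi(z)$. Let $b_p$ be
minus the logarithm of the conditional probability of the observed
bit $f_p$, given $(a,f_1^{p-1})$, with $b_p=0$ for $p>\ell$.
\begin{itemize}
\item[(a)] For $0\leq\alpha\leq\ell$, replacing $f_1^\alpha$ by
independent uniform bits changes the law of $(a,f_1^\alpha)$ by at most
$\Pr\{t<\alpha+2\lambda\}+2^{-\lambda}$ in total variation.
\item[(b)] For $\beta\geq0$, a most likely word given $a$ and the first
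$\min\{\beta,\ell\}$ bits of $f$ differs from $z$ with probability at
most $\Pr\{t>\beta-\lambda\}+2^{-\lambda}$.
\item[(c)] With probability at least $1-3\ell2^{-\lambda}$, we have
$t\leq\ell+\lambda$ and
$$\sum_{p\geq1}\big(b_p-\IND_{\{p\leq t\}}\big)^2\leq C_2\lambda^3,$$
where $C_2$ is an absolute constant.
\end{itemize}

\noindent{\em Proof. }
The hashes of two distinct words agree in their first $p\leq\ell$ bits
with probability at most $2^{-p}$.

For (a), restrict $\pi$ to the words with $t\geq\alpha+2\lambda$. The
image of this measure under $z\mapsto f_1^\alpha$ has expected squared
$L^2$ distance at most $2^{-\alpha-2\lambda}$ from the uniform measure
of the same mass. Now apply the Cauchy-Schwarz inequality. For (b),
note that at most $2^t$ words are as likely as $z$, and that there is no
error if $\beta\geq\ell$.

For (c), let $i_p=b_1+\cdots+b_p$, so that $i_\ell=t$. Write the
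conditional probabilities of bit $p$ as $(1\pm\gamma_p)/2$, with
$\gamma_p\geq0$. For $p\leq\ell$,
$$E2^{i_p}\leq2^p,\qquad E\{2^{-i_p}|z\}\leq2^{-t}+2^{-p},\qquad
E\Big\{2^{(i_p-p)/2}\exp\Big(\frac18\sum_{q\leq p}\gamma_q^2\Big)\Big\}
\leq1.$$
The last inequality holds because
$(\sqrt{1+\gamma}+\sqrt{1-\gamma})/2\leq e^{-\gamma^2/8}$. By Markov's
inequality, with the stated probability we have, for all $p\leq\ell$,
$$\min\{p,t\}-\lambda-1\leq i_p\leq p+\lambda,\qquad
\sum_{q\leq p}\gamma_q^2\leq8(\ln2)\Big(\lambda+\frac{p-i_p}2\Big).$$
Let $p_0=\min\{\lfloor t\rfloor,\ell\}$. For $p\leq p_0$ these bounds
give $|b_p-1|\leq2\lambda+2$. Also $|b_p-1|\leq2\gamma_p$ whenever
$\gamma_p\leq1/2$. Thus $|b_p-1|\leq(4\lambda+4)\gamma_p$, and these
terms contribute $O(\lambda^3)$. The remaining $b_p$ are nonnegative
with sum $t-i_{p_0}\leq2\lambda+1$, and at most $\lambda$ indices
$p>p_0$ satisfy $p\leq t$. They contribute $O(\lambda^2)$.
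\qed

An {\em honest run} of a unit is one in which its source letters are
i.i.d.\ with law $P$ and each $v_\theta$ is drawn from $\mu_\theta$.
Put $\iota_\theta=-\log\mu_\theta(v_\theta)$. Each level will have a
deterministic sequence $\bar\iota_\theta$, and we write
$u_\theta=\iota_\theta-\bar\iota_\theta$, extended by zero outside the
unit's steps. A run is {\em regular} if it does not abort and
\begin{equation}
\sum_{s=0}^{\sigma-1}(u_{\theta+s+g}-u_{\theta+s})^2\leq\lambda^4g
\qquad\mbox{for all }\theta\in{\mathbb Z},\ g\geq1.
\label{eq:reg}
\end{equation}
The {\em cost} of a run is the number of bits written by the unit and
its descendants, plus
$$\sum_\theta\big(d_\theta-H(\mu_\theta)\big).$$
Both cost and distortion are counted as zero on an abort. For a
distribution over level-$j$ types, let $\eta_j$ be the probability
that an honest run is not regular. Let ${\cal C}_j$ be its expected
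cost, and ${\cal D}_j$ its expected total distortion.

\medskip
\noindent{\bf Lemma 2. }
Given a distribution on at most four types of level $j<k$, there are
forecasts $M_\tau$ and a distribution on at most four types of level
$j+1$ such that, with $\zeta=2^{O(L)}(\eta_j+2^{-\lambda})$,
$$\eta_{j+1}\leq\zeta,\qquad
{\cal D}_{j+1}\leq B{\cal D}_j+2^{O(L)}\zeta,\qquad
{\cal C}_{j+1}\leq B{\cal C}_j+\frac{\lambda S_j}{\sigma^{2(k-j)}}
+2^{O(L)}\sqrt\zeta.$$
The implied constants do not depend on $j$.

\medskip
\noindent{\em Proof. }
Choose the children's types independently from the given distribution,
and choose the seeds and tapes uniformly. We compare an honest run of
this random unit with the following {\em reference experiment}. The
children perform independent honest runs, and a child that aborts
announces empty strings from then on. The dummy bits are uniform. Each
$a_\tau$ is a fresh uniform nonzero element. Thus, given the past,
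$z_\tau\sim\pi_\tau$ independently of $a_\tau$. All other quantities
are defined from these as in Section~3.2.

\medskip
{\em Step 1: Concentration. }
For each child, let $\tilde u=u$ if its run is regular, and let
$\tilde u=0$ otherwise. Define
$$M_\tau=2w+\Big\lfloor\frac B\sigma\sum_{s=0}^{\sigma-1}
\big(\bar\iota_{\tau-s}+E\tilde u_{\tau-s}\big)\Big\rfloor.$$
If all children are regular, then $\hat t_{\tau+g}-\hat t_\tau$ is within
2 of a sum of $B$ independent variables, namely the centered increments
of the children's $\tilde u$. By (\ref{eq:reg}), each of these is at
most $2\lambda^2\sqrt g$ in absolute value. Because all delays are used
equally often, (\ref{eq:reg}) also bounds their total variance by
$$(B/\sigma)\lambda^4g=\sigma^2g/\lambda^2.$$
By Bernstein's inequality, the sum exceeds $\sigma\sqrt g/200$ in
absolute value with probability $e^{-\Omega(\lambda^2)}$. Take a union
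bound over pairs in $[0,S]$, and recall that $\hat t$ vanishes outside
$[1,S-1]$. Except with probability $B\eta_j+2^{-\lambda}$,
\begin{equation}
|\hat t_{\tau+g}-\hat t_\tau|\leq\frac\sigma{100}\sqrt g
\qquad\mbox{for all }\tau\in{\mathbb Z},\ g\geq1.
\label{eq:hold}
\end{equation}
Let ${\cal G}$ be the event that all children are regular, that
(\ref{eq:hold}) holds, and that the conclusion of Lemma~1(c) holds for
every word. Then $\Pr({\cal G}^c)\leq2^{O(L)}(\eta_j+2^{-\lambda})$.

\medskip
{\em Step 2: The schedule on ${\cal G}$. }
The slope of $c_\tau$ is at most $\sigma/(100\sqrt\Delta)$ in absolute
value. Also, $c_\tau$ is a convex combination of values of $\hat t$
within distance $2\Delta$ of $\tau$. Hence
\begin{equation}
|e_\tau|\leq\frac w{40},\qquad
|e_{\tau+g}-e_\tau|\leq\frac\sigma{20}\sqrt g
\qquad\mbox{for all }\tau\in{\mathbb Z},\ g\geq1.
\label{eq:e}
\end{equation}
For the second inequality, use (\ref{eq:hold}) and the slope bound when
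$g\leq\Delta$, and use the first inequality when $g>\Delta$. It follows
that
\begin{equation}
t_\tau-\alpha_\tau=\frac\sigma2+e_\tau-e_{\tau-2}\geq\frac\sigma3,
\qquad
\beta_\tau-t_\tau=\frac\sigma2+e_{\tau-1}-e_\tau\geq\frac\sigma3.
\label{eq:margin}
\end{equation}
The dummy bits give $t_\tau\geq2w$, and Lemma~1(c) gives
$t_\tau\leq\ell_\tau+\lambda$. Together with (\ref{eq:e}) and
(\ref{eq:margin}), these imply every condition in (\ref{eq:valid}). By
(\ref{eq:hold}), every correction fits in $\lambda$ bits.

\medskip
{\em Step 3: Coupling. }
In an honest run of the random unit, the first $\alpha_\tau$ bits of
$f_\tau$ come either from the tape or from announcements of kind $(a)$.
They are independent uniform bits, and none of them affects the earlier
words. We may therefore postpone their generation until word $\tau$ is
opened. The same applies to its seed.

So, until an abort, the run is equivalent to the following word-by-word
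procedure. Draw $a_\tau$ and a uniform prefix of length $\alpha_\tau$.
Extend it to length $\min\{\beta_\tau,\ell_\tau\}$ using the rounded
conditional distributions. Then take a most likely word.

Fix a past for which (\ref{eq:valid}) holds. It determines $\pi_\tau$,
$\alpha_\tau$ and $\beta_\tau$. By Lemma~1(a) and~(b), the law of
$(a_\tau,z_\tau)$ under this procedure differs from its reference law
by at most
$$\pi_\tau\big\{z:\,-\log\pi_\tau(z)\notin
[\alpha_\tau+2\lambda,\beta_\tau-\lambda]\big\}\cdot2
+O(2^{-\lambda}).$$
The last term includes the rounding and the replacement of a zero seed.
By (\ref{eq:margin}), the expectation of the displayed probability in
the reference experiment is at most $\Pr({\cal G}^c)$.

Now couple the two experiments one word at a time, and sum over the
first disagreement. Except with probability
$\zeta=2^{O(L)}(\eta_j+2^{-\lambda})$, the event ${\cal G}$ occurs, the
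honest run does not abort, and the two experiments have the same source
letters, multipliers and words. This already gives the distortion
bound.

\medskip
{\em Step 4: Regularity is reproduced. }
Work on the event just described, with steps numbered as in
(\ref{eq:time}). For $\tau\in{\mathbb Z}$ let
$\psi_\tau=\sigma\tau+e_\tau$. For an actual word, this is the step that
corresponds to position $t_\tau$, and by (\ref{eq:margin}) it falls
while the word is open.

An unopened word contributes 1 to $\iota_\theta$ at each step of its
window, and a closed word contributes 0. Define
$$\bar\iota_\theta=\#\{\tau\in[1,T']:\,\sigma\tau-w<\theta\leq\sigma\tau\}.$$
Then $u_\theta=N_\theta+\xi_\theta$, where
$$N_\theta=\sum_{\tau\in{\mathbb Z}}
\big(\IND_{\{\theta\leq\psi_\tau\}}-\IND_{\{\theta\leq\sigma\tau\}}\big).$$
Here $\xi_\theta$ is zero if no word is open. Otherwise it equals
$b_p-\IND_{\{p\leq t_\tau\}}$ for the open word, up to rounding. On
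${\cal G}$ we have $b_p=O(\lambda^{3/2})$, so rounding changes
$\xi_\theta$ by less than $2^{-\lambda}$.

Each word is open for at least $2\sigma/3$ steps, so any $\sigma$
consecutive steps involve at most three open words. By Lemma~1(c),
\begin{equation}
\sum_{s=0}^{\sigma-1}(\xi_{\theta+s+g}-\xi_{\theta+s})^2=O(\lambda^3).
\label{eq:xi}
\end{equation}

Next, $N_\theta-N_{\theta+g}$ is the number $q$ of points $\psi_\tau$ in
$[\theta,\theta+g)$, minus the number of multiples of $\sigma$ there.
By (\ref{eq:e}), consecutive points $\psi_\tau$ are between $0.95\sigma$
and $1.05\sigma$ apart, so $q\leq2g/\sigma+1$. Apply (\ref{eq:e}) to the
first and last points inside the interval, and to the two points just
outside it. This gives $|q-g/\sigma|\leq1+\sqrt{q+1}/20$, and hence
$$|N_{\theta+g}-N_\theta|\leq3+\sqrt{g/\sigma}.$$
If $g\geq\sigma$, the squares of $\sigma$ such increments sum to at most
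$16g$. If $g<\sigma$, each increment is at most 4, and it vanishes
unless its interval contains a point $\psi_\tau$ or $\sigma\tau$. As $s$
ranges over $\sigma$ consecutive values, at most five such points are
met, each for at most $g$ values of $s$. In both cases,
$$\sum_{s=0}^{\sigma-1}(N_{\theta+s+g}-N_{\theta+s})^2\leq80g.$$
Together with (\ref{eq:xi}), this proves (\ref{eq:reg}) for the new
unit.

\medskip
{\em Step 5: Cost. }
In the reference experiment, let $H_{\tau,p}$ be the entropy of the
conditional distribution of bit $p$ of $f_\tau$, given the past,
$a_\tau$ and the observed preceding bits. Set $H_{\tau,p}=0$ for
$p>\ell_\tau$.

On the event of Step~3, a position $p\leq\alpha_\tau$ contributes
nothing to the new unit's cost. An existing position in
$(\alpha_\tau,\beta_\tau]$ contributes $1-H_{\tau,p}$, up to a rounding
error below $2^{-\lambda}$. Each later position contributes 1, whether
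it lies in the window or in the suffix. On the other hand, the
children's announcements contribute
$\sum_\tau(\ell_\tau-H(\pi_\tau))$ to their costs. Apart from the
corrections and the rounding, the new cost therefore exceeds the sum of
the children's costs by
\begin{equation}
\sum_\tau\Big(H(\pi_\tau)-\alpha_\tau
-\sum_{\alpha_\tau<p\leq\beta_\tau}H_{\tau,p}\Big).
\label{eq:excess}
\end{equation}

Condition on a past for which (\ref{eq:valid}) holds at $\tau$. By the
chain rule, the conditional expectation of the $\tau$th summand is at
most the entropy of $z_\tau$ given $a_\tau$ and the first
$\min\{\beta_\tau,\ell_\tau\}$ bits of its hash. By Fano's inequality,
this is at most $2\sqrt{p_e}+\ell_\tau p_e$, where $p_e$ is the
conditional error probability in Lemma~1(b). As in Step~3, the
expectation of $p_e$ over such pasts is at most
$\Pr({\cal G}^c)+2^{-\lambda}$.

Each summand is $2^{O(L)}$ in absolute value whenever (\ref{eq:valid})
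holds, and all costs are nonnegative and $2^{O(L)}$. Passing between
these events and the event of Step~3 thus changes the expectations by
at most $2^{O(L)}\zeta$. So (\ref{eq:excess}) contributes at most
$2^{O(L)}\sqrt\zeta$, and the cost bound follows.

\medskip
{\em Step 6: Four types. }
The three bounds now hold on average over the finitely many choices of
seeds, tapes and children's types. Each choice gives a point of
${\mathbb R}^3$, consisting of its probability of irregularity, its
expected distortion and its expected cost. By Carath\'eodory's theorem,
a mixture of at most four choices has the same average.
\qed

We can now prove the three parts of the theorem.

\medskip
\noindent{\bf Rate and distortion. }
At level 0 there is one type, and we take $\bar\iota=0$. With
probability at least $1-2^{-\lambda}$ we have
$\sum_\theta\iota_\theta\leq2L+\lambda$, which implies (\ref{eq:reg}).
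So $\eta_0\leq2^{-\lambda}$. By construction,
${\cal D}_0\leq D+o(\eps)$ and
$${\cal C}_0=2L-H(U|X)
=I(X;Y)+\sum_yQ(y)\log\frac{Q(y)}{2^{-2L}|J_y|}
\leq R(D)+o(\eps).$$
Apply Lemma~2 $k$ times. Since $k=o(L)$ and $\lambda=2L^2$, at every
level we have $\zeta\leq2^{O(kL)-\lambda}\leq2^{-\lambda/2}$. With
(\ref{eq:corr}), this gives
$${\cal D}_k\leq n{\cal D}_0+o(1),\qquad
{\cal C}_k\leq n{\cal C}_0+\Gamma+o(1).$$
The encoder performs an honest run of the root. Rounding the four type
probabilities to $\lambda$ bits changes these expectations by $o(1)$,
and aborts add $o(1)$ to the distortion.

The description length exceeds the cost by at most
$3+\sum_\theta H(\mu_\theta)\leq3+10\Gamma$. By (\ref{eq:par}), the rate
is at most
$$R(D)+o(\eps)+12\Gamma/n\leq R(D)+\eps,$$
and the distortion is at most $D+o(\eps)$. The bound on $n$ is in
(\ref{eq:par}). This proves (a).

\medskip
\noindent{\bf The decoder. }
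Absent an abort, each $f_\tau$ agrees with the tape, the received
values and the suffix. Since $a_\tau\neq0$, the decoder recovers every
$z_\tau$, provided it knows the {\em layout}, by which we mean the
numbers $m_\tau$, $\ell_\tau$ and $d_\theta$.

The $m_\tau$ are determined by the forecasts and the corrections. Each
$\ell_\tau$ is $2w$ plus a sum of the children's numbers $d_\theta$. A
window position $p$ is present exactly when $p\leq\ell_\tau$; for bits of
kind $(a)$ this follows from $\alpha_\tau\leq\ell_\tau$. The layout of a
unit can therefore be computed from the stored corrections, by a
depth-first pass through its subtree. The decoder makes such a pass on
entering each unit. In particular, it always knows how many bits to
read.

Its working memory holds the corrections and, for each level of the
current path, the values and layouts of $B$ children. Its database
holds the intervals $J_y$ and, for each level, the forecasts and four
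types. A type takes $O(B+T'\ell_{\max})$ bits. The database also holds an
irreducible polynomial for each possible word length, which takes
$O(\ell_{\max}^2)=O(B^2\Gamma)$ bits per level. By (\ref{eq:sizes}),
(\ref{eq:corr}) and (\ref{eq:par}), the total is at most
$$\lambda^{O(K)}\Gamma\leq\eps^{-1/2-\delta}.$$

For the running time, allow $\lambda^{O(K)}\ell_{\max}^3$ operations per
word. By (\ref{eq:sizes}), a unit of level $j+1$ then takes
$\lambda^{O(K)}S_j^{5/2}$ operations. Because $K\geq13$, we have
$(7\sigma)^{5/2}\leq B$, and so
$$S_j^{5/2}\leq B^{j+1},$$
which is the number of source letters held by the unit. Each level thus
takes time $\lambda^{O(K)}$ per symbol. Summing over the levels and
recomputing the layouts costs a further factor $O(k^2)$. Since
$K=O(1/\delta)$, this proves (b).

\medskip
\noindent{\bf The encoder. }
Under $\pi_\tau$, at most $B$ bits of $z$ are neither uniform nor
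constant. A prefix of $a_\tau z$ imposes binary linear equations on $z$.
Substitute the constant bits, and eliminate the uniform ones. This
leaves a system of at most $B+1$ equations on the remaining bits.

The probability of the prefix is the probability of this system,
multiplied by $2^{-\varrho}$, where $\varrho$ is the rank of the
eliminated part. A most likely word is obtained by extending a most
likely solution of the system. Both tasks therefore reduce to a query
specified by at most $B+1$ equations and $B$ rational probabilities of
$O(\lambda^2)$ bits each.

There are $2^{O(B^2+B\lambda^2)}$ such queries, and each is answered by
enumerating at most $2^B$ strings. All the answers can thus be
tabulated in time and space $2^{\lambda^{O(K)}}$, without reference to
the source.

By (\ref{eq:valid}), each word needs $O(\sigma)$ eliminations and
look-ups. This is within the allowance of $\lambda^{O(K)}\ell_{\max}^3$
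operations used for the decoder, and (c) follows.
\qed

\end{document}
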